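# Online House Allocation with Vacancies: Tight Deterministic Recourse Bounds for Envy-Freeability

Claude

*Autonomous unpublished manuscript*

## Abstract

An allocation of houses is *envy-freeable* if subsidies can remove all envy among the occupants. In a changing market, preserving this property can force a linear number of agents to move at once. We determine how much vacant houses help. Suppose that agents and houses arrive and depart one at a time, that every agent accepts every house, and that there are always at most $n$ agents and at least $v$ spare houses, where $1\le v\le n$. For arbitrary utilities, we give a deterministic algorithm that keeps everyone housed and the allocation exactly envy-freeable while moving $O(\frac nv\log^2(2v))$ agents in every round. For all $n$ and $v$, this is optimal among deterministic algorithms up to a constant factor, even on average over rounds. A constant vacancy rate therefore reduces the recourse from $\Theta(n)$ to $\Theta(\log^2 n)$. For utilities in $[0,1]$, the same bound can be met with welfare within an additive $v$ of the optimum.

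We also consider $n$ agents who arrive at a fixed stock of houses, never depart, and may find houses unacceptable. Assuming only that they can all be housed, the optimal deterministic total recourse is $\Theta(n\log^3 n)$. For product utilities, both problems are versions of *list labeling*, the task of keeping an array sorted. Our results extend its classical deterministic bounds to arbitrary utilities.

## 1 Introduction

A housing provider rarely faces the same tenants and apartments for long. Households join and leave, new buildings open, and old units close for repairs. If the provider wants no tenant to envy another, it can adjust payments and it can ask tenants to move. Payments are cheap to change, whereas every move disrupts a household. Unfortunately, payments alone remove envy only when no exchange of the occupied houses would increase total utility [10]. This is a global condition, and a single arrival can destroy it.

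Teh, Cohen, Celine, Yu, and Wooldridge [15] recently studied this tension for $n$ fixed agents and arriving houses. They showed that an envy-freeable allocation can be maintained with one reassignment chain per arrival, and that deterministic algorithms need chains of length at least $\lceil n/2\rceil+1$. They also asked about other measures of recourse, including the total number of reassignments. In their model an unassigned house is discarded for good, so the algorithm never has a vacant house in reserve.

In this paper, we ask whether large-scale reassignment is inherent in exact envy-freeness. We allow houses to stand vacant, let both sides of the market change, and count all moves, whether or not they form a chain.

A special case suggests what to hope for. Suppose that the houses are numbered and that agent $i$ has the *product utility* $u_i(h)=\alpha_i h$. An allocation is then envy-freeable exactly when the agents are sorted by $\alpha_i$. Maintaining it is the list labeling problem, in which well-placed empty cells bring the cost of an insertion down to $O(\log^2 n)$ [13, 16]. The classical algorithms for that problem redistribute the contents of an interval of the array. A general market has no order and no intervals, and each newcomer brings an arbitrary vector of utilities. We show that, for deterministic algorithms, general markets are nevertheless no harder than sorted arrays.

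### 1.1 Our Contributions

**Optimal recourse for every number of spare houses.** Suppose that all houses are acceptable and that there are always at most $n$ agents and at least $v$ spare houses, where $1\le v\le n$. We prove that the optimal deterministic recourse is
$$\Theta\Big(\frac nv\log^2(2v)\Big).$$
The upper bound holds in every round, for arbitrary utilities, and with arrivals and departures on both sides (Theorem 3.5). The lower bound holds on average over rounds, for product utilities, and with a fixed set of houses (Theorem 3.7).

**Welfare and subsidy.** For utilities in $[0,1]$, the same recourse suffices to stay within an additive $v$ of the maximum welfare, with total subsidy at most $n-1$ (Theorem 4.1). Thus $\varepsilon n$ spare houses give exact envy-freeness, a welfare loss of at most $\varepsilon n$, and $O(\varepsilon^{-1}\log^2 n)$ moves per round.

**Total recourse without spare houses.** Suppose that the houses are fixed and $n$ agents arrive and stay. Then no vacancy assumption is needed, and agents may even declare houses unacceptable. Provided that everyone can be housed, $O(n\log^3 n)$ moves suffice in total. This is optimal for deterministic algorithms (Theorem 5.1).

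**Techniques.** We maintain prices under which each agent could hold slightly more than one unit of her favorite houses. A *repair* lemma restores this reserve after a batch of updates. It also shows that the new favorite pairs attach to the old ones as pendant trees, so that rounding causes no additional cascade of moves. A *bisection* lemma finds a state nearly halfway between two given states. Together they let us spread each large reorganization over many rounds.

### 1.2 Related Work

**House allocation and subsidy-based fairness.** Halpern and Shah [10] characterized envy-freeability, and Choo et al. [7] studied minimum subsidies for offline house allocation. The closest work is [15], whose recourse lower bounds also use sorted instances. Our model differs from theirs in permitting departures, vacant houses, and updates other than a single chain. Recourse has also been studied for relaxed fairness notions when agents receive bundles [11, 12].

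**List labeling.** For arrays with a constant fraction of empty cells, Itai, Konheim, and Rodeh [13] obtained $O(\log^2 n)$ amortized moves, and Willard [16] obtained the same bound in the worst case. Filling an array completely takes $O(n\log^3 n)$ moves [17, 5]. Bulánek, Koucký, and Saks [6] proved matching deterministic lower bounds, from which we derive ours. Randomized algorithms can do better [3]. Our use of logarithmically many levels with evenly spaced reserves follows the density thresholds of [13]. Azar et al. [1] relax the sorting requirement, whereas we generalize it.

**Online matching and recourse.** Bernstein, Holm, and Rotenberg [4] maintain a maximum-cardinality matching under one-sided arrivals with $O(n\log^2 n)$ replacements. Theorem 5.1 adds arbitrary utilities and exact envy-freeability, and shows that this costs deterministic algorithms one logarithmic factor more than their bound. Its proof uses a coarse version of their decomposition by expansion. Work on metric matching with recourse, such as [9], seeks approximately optimal cost, which does not imply envy-freeability. We know of no earlier sublinear recourse bound for exact envy-freeability with general utilities in our models.

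**Assignment markets.** We use three classical ideas: taking the coordinatewise minimum of two price vectors [14], raising the prices of overdemanded houses [8], and reading an assignment off a tree of tight edges [2].

## 2 Preliminaries

Let $[z]=\{1,\dots,z\}$. A *market* consists of finite sets $N$ of agents and $H$ of houses, with utilities $u_i(h)\in\mathbb R\cup\{-\infty\}$. The value $-\infty$ marks $h$ as *unacceptable* to $i$, and every agent accepts some house. We write $\Gamma(S)$ for the set of houses acceptable to at least one agent in $S$.

An *allocation* $\mathbf a$ gives each agent $i$ either an acceptable house $a_i$ or $a_i=\varnothing$, and uses no house twice. It is *complete* if every agent has a house. Its *welfare* is the total utility of the housed agents, and $\mathrm{supp}(\mathbf a)$ is the set of occupied houses.

### 2.1 Recourse

The initial market $(N^0,H^0)$ has no agents. In each round $t\ge1$, one agent or one house arrives or departs, giving the market $(N^t,H^t)$. The utility $u_i(h)$ is revealed when $i$ and $h$ are first both present. A returning agent or house is treated as new.

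An *$(n,v)$-sequence* is a sequence of such markets in which all houses are acceptable to all agents, and
$$|N^t|\le n\quad\text{and}\quad |H^t|\ge |N^t|+v\qquad\text{for all }t\ge0 .$$
The algorithm knows $n$ and $v$. In each round it outputs a complete allocation $\mathbf a^t$. The *recourse* in round $t$ is the number of agents in $N^t$ who are new or have changed house.

For allocations $\mathbf a,\mathbf b$, possibly in different markets, let $\mathrm{dist}(\mathbf a,\mathbf b)$ be the number of agents with $a_i\ne b_i$, where an absent agent holds $\varnothing$. This distance satisfies the triangle inequality, and the recourse in round $t$ is at most $\mathrm{dist}(\mathbf a^{t-1},\mathbf a^t)$.

### 2.2 Fairness Goal

A complete allocation is *envy-freeable* if there are subsidies $s_i\ge0$ with $u_i(a_i)+s_i\ge u_i(a_j)+s_j$ for all agents $i,j$. An algorithm is *valid* if its allocation is complete and envy-freeable in every round. Subsidies may be revised at no cost.

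**Proposition 2.1** (Halpern and Shah [10]). *A complete allocation is envy-freeable if and only if no permutation of its occupied houses increases the welfare. In that case, one may take $s_i$ to be the maximum weight of a path starting at $i$, where the arc $(j,k)$ has weight $u_j(a_k)-u_j(a_j)$.*

The statement extends to unacceptable houses by replacing $-\infty$ with a sufficiently negative number.

## 3 Envy-Freeability with Spare Houses

In this section, we determine the optimal deterministic recourse on $(n,v)$-sequences. We first describe the states of our algorithm and three operations on them. Proofs appear in Appendix A.

**Breaking ties.** When an acceptable pair $e=(i,h)$ first appears, give it the smallest positive integer label $\lambda(e)$ not held by another present pair. Add $2^{\lambda(e)}\eta$ to $u_i(h)$, where $\eta$ is a positive infinitesimal. Formally, we work in the ordered field $\mathbb R(\eta)$, in which polynomials are compared lexicographically from the constant term. All prices have the form $\alpha+\beta\eta$ with $\alpha,\beta\in\mathbb R$, and they may be negative.

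Given prices $p$, let $\pi_i=\max_h(u_i(h)-p_h)$, using the perturbed utilities. The edge $(i,h)$ is *tight* if $h$ attains this maximum. Around a cycle of tight edges, the alternating sum of utilities would be zero. However, its coefficient of $\eta$ is a signed sum of distinct powers of two, which is nonzero. Hence
$$\text{for every price vector, the tight edges form a forest.}\tag{1}$$

### 3.1 Plans

**Definition 3.1** (Plan). A *plan* for a market is a triple $P=(p,F,\mathbf a)$. Here $p$ is a price vector, and $F$ is a rooted forest on $N\cup H$ all of whose edges are tight. The allocation $\mathbf a$ gives each agent one of her children in $F$, or $\varnothing$ if she has no child. For $r\in(0,1]$, the *deficit* of $P$ at rate $r$ is
$$\mathrm{def}_r(P)=\max_{S\subseteq N}\big((1+r)|S|-|F(S)|\big),$$
where $F(S)$ is the set of neighbors of $S$ in $F$.

No house is used twice, because a house has at most one parent. The deficit is nonnegative and nondecreasing in $r$. The distance between two plans is the distance between their allocations. The *empty plan* has zero prices and no edges.

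If $\mathrm{def}_r(P)=0$ for some $r>0$, then every agent has at least two neighbors, and hence a child. Thus $\mathbf a$ is complete. It is also envy-freeable for the original utilities: by tightness, the constant terms of $s_i=\max_j p_{a_j}-p_{a_i}$ eliminate envy.

Our first operation adapts a plan to an update while moving almost nobody.

**Lemma 3.2** (Carrying forward). *In an $(n,v)$-sequence, a plan $P$ for round $t-1$ can be turned into a plan $P'$ for round $t$ with $\mathrm{dist}(P,P')\le1$ and $\mathrm{def}_r(P')\le\mathrm{def}_r(P)+2$ for all $r\in(0,1]$.*

The second operation removes the accumulated deficit in exchange for a slightly lower rate. Its cost does not depend on the size of the market or on the utilities.

**Lemma 3.3** (Repair). *Let $\rho\in(0,1]$, and consider a market with $|\Gamma(S)|\ge(1+\rho)|S|$ for all $S\subseteq N$. From any plan $P$, one can compute a plan $P'=\mathrm{Repair}_\rho(P)$ with $\mathrm{def}_\rho(P')=0$ and*
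$$\mathrm{dist}(P,P')\le\frac{3\,\mathrm{def}_r(P)}{r-\rho}\qquad\text{for all }r\in(\rho,1].$$

Repairs alone would give an amortized bound, with occasional rounds in which nearly everyone moves. The third operation allows us to avoid such rounds.

**Lemma 3.4** (Bisection). *Let $P,P'$ be plans for the same market at distance $\Delta$, and let $k\ge1$ be an integer. One can compute a plan $Q=\mathrm{Bisect}_k(P,P')$ such that*
$$\max\{\mathrm{dist}(P,Q),\mathrm{dist}(P',Q)\}\le\frac\Delta2+\frac{\Delta}{2^k}+2k$$
*and $\mathrm{def}_r(Q)\le\mathrm{def}_r(P)+\mathrm{def}_r(P')+2k$ for all $r\in(0,1]$.*

### 3.2 The Algorithm

Fix $1\le v\le n$, and set
$$L=\lceil\log_2(2v)\rceil,\qquad \delta=\frac{v}{n(L+1)},\qquad r_\ell=(\ell+1)\delta\quad(0\le\ell\le L).$$
Algorithm 1 has levels $0,\dots,L$. In each round $t$ divisible by $2^\ell$, level $\ell$ produces a plan $P_\ell^t$ with zero deficit at rate $r_\ell$. The top level starts from scratch each time. Every other level follows the level above it with a delay, replacing each of its steps by two half steps. For $t\le0$, the market is the initial one and $P_\ell^t$ is the empty plan.

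> **Algorithm 1: Repair-and-bisect algorithm**
>
> In round $t\ge1$, for each $\ell\in\{0,\dots,L\}$ such that $w=2^\ell$ divides $t$:
>
> 1. If $\ell=L$, let $R$ be the empty plan.
> 2. If $\ell<L$ and $2w$ divides $t$, let $R$ be $P_{\ell+1}^{t-2w}$ carried forward to round $t$.
> 3. If $\ell<L$ and $2w$ does not divide $t$, carry $P_{\ell+1}^{t-3w}$ and $P_{\ell+1}^{t-w}$ forward to round $t$. Let $R$ be the result of applying $\mathrm{Bisect}_L$ to them.
> 4. Set $P_\ell^t=\mathrm{Repair}_{r_\ell}(R)$.
>
> Output the allocation of $P_0^t$.

The repairs at level $\ell$ add $O((2^\ell+L)/\delta)$ moves to a step, and this cost is halved $\ell$ times before it reaches the output. Summing over the levels gives our main theorem.

**Theorem 3.5.** *For all $1\le v\le n$, Algorithm 1 is deterministic and valid on every $(n,v)$-sequence. Its recourse in every round is at most*
$$62\,L(L+1)\frac nv=O\Big(\frac nv\log^2(2v)\Big).$$

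### 3.3 Recourse Lower Bounds

In list labeling, $k$ distinct keys from $[R]$ arrive one at a time and must be kept in sorted order in an array of $m$ cells. Each placement or relocation of a key costs one.

**Proposition 3.6** (Bulánek, Koucký, and Saks [6], special cases of Theorems 1(2) and 2 in the arXiv version). *There are a constant $c>0$ and a positive integer $C$ such that, for every $k\ge C$, every deterministic list labeling algorithm can be forced to pay*

1. *at least $ck\ln^2k$, if $m=2k$ and $R=2Ck$;*
2. *at least $ck\ln^3k$, if $m=k+1$ and $R$ is sufficiently large in terms of $k$.*

Part 1 applies directly when $v=\Theta(n)$. For smaller $v$, we use the fact that it needs only linearly many possible keys. We represent each possible key by a group of $\Theta(n/v)$ agents, so that relocating a key is charged to that many moves.

**Theorem 3.7.** *For all $1\le v\le n$ and every deterministic algorithm that is valid on $(n,v)$-sequences, there are arbitrarily long $(n,v)$-sequences on which its average recourse per round is $\Omega(\frac nv\log^2(2v))$. The implied constant is absolute. This holds even with a fixed set of houses and product utilities in $[0,1]$.*

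Every $(n,1)$-sequence is an $(n,0)$-sequence, so the optimal deterministic recourse for $v=0$ is $\Theta(n)$.

## 4 Welfare and Subsidy Guarantees

Low recourse requires some loss of efficiency. Take product utilities with distinct $\alpha_i>0$, and require that no agent prefer a vacant house to her own. The agents must then occupy the best houses in sorted order. Whenever an agent with the largest $\alpha_i$ arrives or departs, everybody moves, however many houses are spare.

The loss can nevertheless be limited to one unit per reserved house. We run Algorithm 1 on the houses of a welfare-maximizing allocation together with exactly $v$ others.

**Theorem 4.1.** *Let $1\le v\le n$. On $(n,v)$-sequences with utilities in $[0,1]$, there is a valid deterministic algorithm that, in every round,*

1. *has recourse $O(\frac nv\log^2(2v))$;*
2. *has welfare at least the maximum welfare of the current market minus $v$; and*
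3. *needs total subsidy at most $n-1$.*

## 5 Total Recourse without Spare Houses

We now remove the vacancy assumption and allow unacceptable houses, but restrict the updates to arrivals of agents. This is online bipartite matching with replacements [4], with envy-freeability as an additional requirement.

Different parts of such a market can have very different amounts of slack. We divide it into $O(\log n)$ zones according to how well their agents expand in the acceptability graph. In a zone with slack about $\varepsilon$, a unit of deficit costs $O(\varepsilon^{-1}\log^2n)$ moves. However, only $O(\varepsilon n)$ units of deficit ever enter that zone.

**Theorem 5.1.** *Suppose that the houses are fixed, that a known number $n\ge2$ of agents arrive and never depart, and that all of them can be given distinct acceptable houses. There is a valid deterministic algorithm with total recourse $O(n\log^3n)$. Every valid deterministic algorithm has total recourse $\Omega(n\log^3n)$ on some such input, even with $n$ houses and product utilities.*

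The condition in Proposition 2.1 treats agents and houses alike. Theorem 5.1 therefore also applies when $n$ houses arrive for $n$ fixed agents, as in the first $n$ rounds of [15]. In that reading, every house is occupied from its arrival onward, and the allocation is always envy-freeable among the housed agents. Unlike in [15], an agent may temporarily return to the waiting list.

## 6 Conclusion and Future Work

We determined, up to constant factors, the deterministic recourse needed for exact envy-freeability in two settings: fully dynamic markets with $v$ spare houses and no unacceptable houses, and markets in which agents only arrive. In both, arbitrary utilities are asymptotically no harder than product utilities.

Our lower bounds do not cover randomized algorithms against a non-adaptive adversary. Randomization helps in list labeling [3], and it is open whether it helps for arbitrary utilities. One difficulty is that a newcomer's favorite house depends on the current prices, and hence on the algorithm's random choices. Other directions are to bound the number of moves of each individual agent and to treat utilities that are not linear in money.

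## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 3.2

An arriving agent becomes an isolated root and holds $\varnothing$. This raises the deficit by at most $1+r\le2$. An arriving house becomes an isolated root, priced high enough that no $\pi_i$ changes. This leaves the deficit unchanged.

A departing agent or house is deleted from $F$, and its children become roots. All remaining edges stay tight. Deleting an agent does not raise the deficit, and it changes only her own assignment. Deleting a house raises the deficit by at most one. Its occupant, if any, takes another child, or $\varnothing$ if she has none. ∎

### A.2 Proof of Lemma 3.3

The proof has three steps. We find price increases from a transportation problem, bound the set of vertices that they affect, and show that the rest of the forest can keep its orientation.

**The new prices.** Let $P=(p,F,\mathbf a)$. For an acceptable pair $e=(i,h)$, let $c(e)=\pi_i-u_i(h)+p_h\ge0$, which vanishes on $F$. Define
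$$\tilde c(e)=\begin{cases}0,&e\in F,\\ c(e)+2^{\lambda(e)}\eta^2,&e\notin F.\end{cases}$$
Thus $\tilde c(e)>0$ exactly when $e\notin F$. Consider the program
$$\min\sum_e\tilde c(e)x_e\quad\text{subject to}\quad\sum_hx_{ih}=1+\rho\ \ (i\in N),\quad\sum_ix_{ih}\le1\ \ (h\in H),\quad x\ge0 .$$
It is feasible by the fractional form of Hall's theorem. Its dual has a variable $y$ for each vertex, with constraints $y_i-y_h\le\tilde c(i,h)$ and $y_h\ge0$. Linear programming duality holds over every ordered field. Take an optimal $x$ and a basic optimal $y$. By total unimodularity, the entries of $y$ are signed sums of costs, and hence polynomials in $\eta$ of degree at most two.

Let $G$ be the graph of pairs with $y_i-y_h=\tilde c(i,h)$. By complementary slackness, $x$ is supported on $G$, and every house with $y_h>0$ has $\sum_ix_{ih}=1$. In particular,
$$|G(S)|\ge(1+\rho)|S|\qquad\text{for all }S\subseteq N.\tag{2}$$
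Every agent therefore has an edge in $G$, which implies $y_i\ge0$.

Obtain $\bar y$ from $y$ by dropping the $\eta^2$ terms. This preserves equalities and weak inequalities. Set $p'_h=p_h+\bar y_h$. The dual constraints give
$$u_i(h)-p'_h\le\pi_i-\bar y_i,$$
with equality on $G$. Thus all edges of $G$ are tight for $p'$, and $G$ is a forest by (1).

**Few vertices are affected.** Let $D=\{i\in N:y_i>0\}$ and $T=\{h\in H:y_h>0\}$. On an edge of $F$ we have $y_i\le y_h$, so $F(D)\subseteq T$. On an edge of $G$ we have $y_i\ge y_h$, so all $G$-neighbors of $T$ lie in $D$. Since $x$ fills every house of $T$, it follows that $|T|\le(1+\rho)|D|$. Therefore
$$(1+r)|D|-\mathrm{def}_r(P)\le|F(D)|\le|T|\le(1+\rho)|D|,$$
and so
$$|D|+|T|\le3|D|\le\frac{3\,\mathrm{def}_r(P)}{r-\rho}.\tag{3}$$

**The orientation survives.** Let $Z$ be the set of vertices outside $D\cup T$, on which $y=0$. A pair inside $Z$ belongs to $G$ exactly when its cost $\tilde c$ is zero. Hence $G[Z]=F[Z]$.

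We claim that each component $K$ of $G[D\cup T]$ is joined to $Z$ by at most one edge of $G$. Otherwise, $G$ contains a path with both ends in $Z$ and with a nonempty interior inside $K$. Summing the equations $y_i-y_h=\tilde c(i,h)$ along this path with alternating signs gives $\sum\pm\tilde c(e)=0$. The coefficient of $\eta^2$ in this sum is a signed sum of distinct powers of two, one for each path edge outside $F$. Thus every edge of the path lies in $F$ and has cost zero. But then $y=0$ along the whole path, which contradicts $K\subseteq D\cup T$.

We root $G$ as follows. A vertex of $Z$ keeps its old parent if that parent is in $Z$, and otherwise becomes a root. A component $K$ with an edge to $Z$ hangs below the endpoint of that edge in $Z$. Any other component is rooted arbitrarily. By the claim, this defines a rooted forest. By (2), its deficit at rate $\rho$ is zero, so every agent has a child.

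An agent in $Z$ has no $G$-neighbor in $T$, so all of her new children were already her children in $F$. In particular, she was housed in $P$. If her house is outside $T$, it is still her child and she keeps it. Give every other agent an arbitrary child. At most $|D|+|T|$ assignments change, and (3) completes the proof. ∎

### A.3 Proof of Lemma 3.4

Let $P=(p,F,\mathbf a)$ and $P'=(p',F',\mathbf a')$, with maximum net utilities $\pi_i$ and $\pi'_i$. We split the market into a part that follows $P$ and a part that follows $P'$.

**Ordering the vertices.** Define $z(h)=p'_h-p_h$ for houses and $z(i)=\pi_i-\pi'_i$ for agents. If $(i,h)\in F$, then $\pi'_i\ge u_i(h)-p'_h=\pi_i-z(h)$. Together with the symmetric argument for $F'$, this gives
$$z(h)\ge z(i)\ \text{ for }(i,h)\in F,\qquad z(h)\le z(i)\ \text{ for }(i,h)\in F'.\tag{4}$$
Give weight one to each agent with $a_i\ne a'_i$, and weight zero to every other vertex. Write $\omega$ for this weight, whose total is $\Delta$. Choose a value $\theta$ of $z$ such that the sets $\{z>\theta\}$ and $\{z<\theta\}$ each have weight at most $\Delta/2$.

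Set $q_h=\min\{p_h+\theta,\,p'_h\}$. At prices $q$, the maximum net utility of agent $i$ is $\max\{\pi_i-\theta,\pi'_i\}$. Hence her $F$-edges are tight for $q$ if $z(i)\ge\theta$, and her $F'$-edges are tight for $q$ if $z(i)\le\theta$. In particular, the subgraph $G_\theta$ of $F\cup F'$ induced by $\{z=\theta\}$ is a forest, by (1).

**Splitting the ties.** Start with $V=\{z>\theta\}$, $V'=\{z<\theta\}$, and $X=\emptyset$. Call the components of $G_\theta$ *undecided pieces*. Repeat the following until none is left.

- If there are at least two pieces, add the lightest one to the lighter of $V$ and $V'$. That side still has weight at most $\Delta/2$, because the two sides and any two pieces together weigh at most $\Delta$.
- If there is one piece and $|X|<k$, move a weighted centroid of this tree to $X$. The remaining components, each of at most half its weight, become the pieces.
- If there is one piece and $|X|=k$, add it to $V$. Its weight is at most $\Delta/2^k$.

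We obtain a partition into $V,V',X$ with $|X|\le k$ and $\omega(V),\omega(V')\le\Delta/2+\Delta/2^k$. No edge of $G_\theta$ joins $V$ to $V'$. With (4), this shows that all $F$-neighbors of an agent in $V$ lie in $V\cup X$. Likewise, all $F'$-neighbors of an agent in $V'$ lie in $V'\cup X$.

**The new plan.** Let $Q$ have prices $q$ and forest $F''=F[V]\cup F'[V']$, with inherited parents and with the vertices of $X$ isolated. All its edges are tight. For any $S\subseteq N$,
$$\begin{aligned}|F''(S)|&=|F(S\cap V)\setminus X|+|F'(S\cap V')\setminus X|\\&\ge(1+r)\big(|S|-|X\cap N|\big)-\mathrm{def}_r(P)-\mathrm{def}_r(P')-2|X\cap H|.\end{aligned}$$
Since $1+r\le2$, the deficit bound follows.

Agents in $V$ inherit their assignments from $\mathbf a$, and agents in $V'$ inherit theirs from $\mathbf a'$. The exceptions are the agents in $X$ and those whose inherited house lies in $X$. There are at most $2k$ exceptions, and each takes a child in $F''$ if she has one. An agent who inherits $\varnothing$ has no child in $F''$, so $Q$ is a plan. Finally, $\mathrm{dist}(P,Q)\le\omega(V')+2k$ and $\mathrm{dist}(P',Q)\le\omega(V)+2k$. ∎

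### A.4 Proof of Theorem 3.5

**Validity.** Every nonempty $S\subseteq N^t$ satisfies $|\Gamma(S)|=|H^t|\ge|S|+v\ge(1+v/n)|S|$. Since $r_\ell\le r_L=v/n\le1$, every call to Repair is legitimate, and $\mathrm{def}_{r_\ell}(P_\ell^t)=0$. In particular, the output is complete and envy-freeable.

**Recourse.** Let $\Delta_\ell$ be the largest distance between two consecutive plans of level $\ell$. Clearly $\Delta_L\le2n$. Fix $\ell<L$, let $w=2^\ell$, and let $s\ge0$ be a multiple of $2w$. Write $A=P_{\ell+1}^{s-2w}$ and $B=P_{\ell+1}^s$. All deficits below are taken at rate $r_{\ell+1}=r_\ell+\delta$.

The plan $P_\ell^s$ is obtained by carrying $A$ through $2w$ rounds and repairing it. (For $s=0$, both plans are empty.) The plan $P_\ell^{s+2w}$ is obtained from $B$ in the same way. Lemmas 3.2 and 3.3 give
$$\mathrm{dist}(A,P_\ell^s),\ \mathrm{dist}(B,P_\ell^{s+2w})\le2w+12w/\delta.\tag{5}$$

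Let $A'$ and $B'$ be $A$ and $B$ carried forward to round $s+w$. Then
$$\mathrm{dist}(A,A')\le3w,\qquad\mathrm{dist}(B,B')\le w,\tag{6}$$
and their deficits are at most $6w$ and $2w$. Moreover, $\mathrm{dist}(A',B')\le\min\{n,\Delta_{\ell+1}+4w\}$. By Lemma 3.4, the plan $R=\mathrm{Bisect}_L(A',B')$ has deficit at most $8w+2L$ and satisfies
$$\mathrm{dist}(A',R),\ \mathrm{dist}(B',R)\le\frac{\Delta_{\ell+1}}2+2w+\frac n{2^L}+2L.\tag{7}$$
By Lemma 3.3,
$$\mathrm{dist}(R,P_\ell^{s+w})\le(24w+6L)/\delta.\tag{8}$$

Adding (5)–(8) bounds the distance from $P_\ell^{s+w}$ to each of $P_\ell^s$ and $P_\ell^{s+2w}$. Using $\delta\le1$ and $n/2^L\le L/\delta$, we obtain
$$\Delta_\ell\le\frac{\Delta_{\ell+1}}2+\frac{43\cdot2^\ell+9L}{\delta}.$$
Unrolling this recurrence gives
$$\Delta_0\le\frac{2n}{2^L}+\sum_{\ell=0}^{L-1}\frac{43+9L\,2^{-\ell}}{\delta}\le\frac nv+\frac{61L}\delta\le62\,L(L+1)\frac nv .$$
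The recourse in every round is at most $\Delta_0$. ∎

### A.5 Proof of Theorem 3.7

We use houses $1,\dots,|H|$ and utilities $u_i(h)=\alpha_ih$, with distinct *types* $\alpha_i\in(0,1/|H|]$. If $\alpha_i<\alpha_j$ and $a_i>a_j$, then swapping the two houses gains $(\alpha_j-\alpha_i)(a_i-a_j)>0$. By Proposition 2.1, a valid algorithm must therefore keep the agents sorted by type.

Let $c,C$ be as in Proposition 3.6, and fix an integer $v_0\ge C$ with $c\ln^2v_0\ge2$. Suppose first that $v\ge v_0$, and let $R=2Cv$.

**Case 1: $n-v<R$.** Here $n/v=O(1)$. Use $2v$ houses. In a *phase*, $v$ agents arrive and then all of them depart. Their types encode the keys chosen by the adversary of Proposition 3.6(1). A phase has $2v$ rounds and costs at least $cv\ln^2v$. Repeating phases proves the bound.

**Case 2: $n-v\ge R$.** Let $g=\lfloor(n-v)/R\rfloor=\Omega(n/v)$, and use $gR+2v$ houses. First, $gR$ *residents* arrive and stay forever. Divide them, in order of type, into groups $1,\dots,R$ of size $g$. In a phase, $v$ *visitors* arrive and then all of them depart. A visitor with key $j\in[R]$ has a type below all of group $j$ and above all earlier groups. This is an $(n,v)$-sequence.

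Fix the history before a phase. We turn the algorithm's behavior during the arrivals of this phase into a deterministic list labeling algorithm with $2v$ cells.

For a resident $i$, let $\phi(i)\in\{0,\dots,2v\}$ be the number of houses below $a_i$ that are not occupied by residents. This equals $a_i$ minus the rank of $i$ among the residents, so it changes only when $i$ moves. For each group $j$, let $I_j$ be the interval between the smallest and largest values of $\phi$ on that group. We maintain an integer $\psi_j\in I_j$. At the start of the phase, set $\psi_j$ to a median value of $\phi$ on the group. Whenever $\psi_j$ falls outside $I_j$, *reset* it to a current median value.

Store each inserted key $j$ in cell $\psi_j$. Visitor $j$ lives below all of group $j$ and above all earlier groups. Hence $\psi_j\ge1$, and $\psi_j>\psi_{j'}$ for every $j'<j$. This is therefore a legal labeling in the cells $[2v]$, and its cost is at most $v$ plus the number of resets.

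When $\psi_j$ is set, at least $g/2$ members of the group have $\phi\le\psi_j$, and at least $g/2$ have $\phi\ge\psi_j$. All members of one of these two sets must move before $\psi_j$ can fall outside $I_j$. Thus each reset accounts for at least $g/2$ moves, and no move is counted twice. By Proposition 3.6(1), the adversary can force at least
$$\frac g2\,(cv\ln^2v-v)=\Omega(n\log^2v)$$
moves in a phase of $2v$ rounds. Repeating phases makes the initial arrivals negligible and proves the bound.

**Small $v$.** If $v<v_0\le n$, use the $(n,v_0)$-sequences above. They are also $(n,v)$-sequences, and they force average recourse $\Omega(n)$. If $n<v_0$, the claimed bound is a constant, and it is forced by alternating arrivals and departures of single agents. ∎

## B Omitted Proofs from Section 4

### B.1 Proof of Theorem 4.1

**A slowly changing optimum.** Among the complete welfare-maximizing allocations in round $t$, let $\mathbf o^t$ be one whose matching has the smallest symmetric difference with that of $\mathbf o^{t-1}$. We use the standard exchange argument, as in [15, Theorem 3.2].

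Consider a component of the symmetric difference that avoids the agent or house updated in round $t$. It is an alternating cycle, or an alternating path between two houses. Switching it in either allocation gives a complete allocation of the corresponding market. Since both allocations are optimal, the switch leaves welfare unchanged. Switching it in $\mathbf o^t$ then contradicts the choice of $\mathbf o^t$. Hence the symmetric difference consists of at most one path, and the two supports differ in at most two houses.

**Recourse.** We can therefore maintain a set $K^t$ with
$$\mathrm{supp}(\mathbf o^t)\subseteq K^t\subseteq H^t,\qquad|K^t|=|N^t|+v,\qquad|K^t\,\triangle\,K^{t-1}|=O(1).$$
Run Algorithm 1 on the markets $(N^t,K^t)$. In each round, first report the houses that join $K^t$, then the arrival or departure of an agent if there is one, and finally the houses that leave. The reported updates form an $(n,v)$-sequence, with $O(1)$ updates per round. Let $\mathbf a$ be the allocation after the last update of the round. Theorem 3.5 gives validity and the recourse bound.

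**Welfare.** The symmetric difference of $\mathbf a$ and $\mathbf o^t$ consists of cycles and paths. Each path ends at a house of $K^t\setminus\mathrm{supp}(\mathbf a)$, so there are at most $v$ paths. On a cycle, $\mathbf o^t$ gains nothing over $\mathbf a$, by Proposition 2.1.

On a path, list the agents as $i_1,\dots,i_q$ so that $o^t_{i_j}=a_{i_{j+1}}$ for $j<q$. Giving $i_q$ the house $a_{i_1}$ in place of $o^t_{i_q}$ turns this reassignment into a permutation of houses occupied in $\mathbf a$, which gains nothing. The gain on the path is thus at most $u_{i_q}(o^t_{i_q})-u_{i_q}(a_{i_1})\le1$. The total gain is at most $v$.

**Subsidy.** This bound holds for every envy-freeable allocation [15, Lemma 4.1]. Subtract a constant from the subsidies so that the smallest one is zero. Its recipient envies nobody, so every other subsidy is at most one. ∎

## C Omitted Proofs from Section 5

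### C.1 Proof of Theorem 5.1

With $n$ houses and product utilities, a valid algorithm is a list labeling algorithm with $n$ cells, as in Appendix A.5. Proposition 3.6(2), with $k=n-1$, gives the lower bound.

For the upper bound, we divide the market into zones, bound the deficit that enters each zone, and then schedule the repairs.

**Step 1: Zones.** Let $J=\lceil\log_2(2n)\rceil$. For $0\le j\le J$, let $\varepsilon_j=2^{-j}$ and
$$f_j(S)=(1+\varepsilon_j)|S|-|\Gamma(S)|.$$
The function $f_j$ is supermodular, so it has a unique largest maximizer $S_j^t$ among the subsets of $N^t$. Put $S_{-1}^t=N^t$.

Let $Y=S_j^s$ for some round $s$, and let $0\le k\le j$. For every set $X$ of agents,
$$f_k(X\cup Y)-f_k(X)\ge f_k(Y)-f_k(X\cap Y)\ge f_j(Y)-f_j(X\cap Y)\ge0.\tag{9}$$
Since we chose largest maximizers, (9) implies $S_j^{t-1}\subseteq S_j^t\subseteq S_{j-1}^t$. Hall's condition and $f_j(\emptyset)=0$ give
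$$0\le f_j(S_j^t)\le\varepsilon_jn,\qquad|S_j^t|\le|\Gamma(S_j^t)|\le(1+\varepsilon_j)|S_j^t|.\tag{10}$$

For $0\le j\le J$, *zone $j$* in round $t$ is the market with agents $S_{j-1}^t\setminus S_j^t$ and houses $\Gamma(S_{j-1}^t)\setminus\Gamma(S_j^t)$. Any set $S$ of its agents has $f_j(S_j^t\cup S)\le f_j(S_j^t)$. Hence $S$ accepts at least $(1+\varepsilon_j)|S|$ houses of the zone, and Lemma 3.3 applies within the zone at every rate up to $\varepsilon_j$.

The remaining agents form $S_J^t$. Since $\varepsilon_Jn<1$, (10) gives $|\Gamma(S_J^t)|=|S_J^t|$ for all $t$. Every complete allocation therefore matches the *block* $S_J^t\setminus S_J^{t-1}$ perfectly to $\Gamma(S_J^t)\setminus\Gamma(S_J^{t-1})$. In round $t$, we give this block a perfect matching of maximum welfare on these houses and never change it. This costs at most $n$ moves in total.

It suffices to keep a complete envy-freeable allocation within each zone. Indeed, let $S$ be any set in the chain
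$$S_J^1\subseteq\dots\subseteq S_J^t\subseteq S_{J-1}^t\subseteq\dots\subseteq S_{-1}^t .$$
The occupied houses in $\Gamma(S)$ are exactly those held by $S$. A permutation of the occupied houses that gives everyone an acceptable house must therefore preserve each block and each zone. It cannot increase welfare in any of them, so Proposition 2.1 applies.

**Step 2: Carrying a plan forward within a zone.** Fix $j$ and write $\varepsilon=\varepsilon_j$. For round $t$, let
$$U=S_{j-1}^{t-1},\qquad U'=S_{j-1}^t,\qquad V=S_j^{t-1},\qquad V'=S_j^t .$$
The agents and houses that leave the zone are
$$N^-=(U\cap V')\setminus V,\qquad H^-=\big(\Gamma(U)\cap\Gamma(V')\big)\setminus\Gamma(V),$$
and those that enter it are
$$N^+=U'\setminus(U\cup V'),\qquad H^+=\Gamma(U')\setminus\Gamma(U\cup V').$$
Within the old zone, agents of $N^-$ accept only houses of $H^-$. In particular, $|H^-|\ge|N^-|$. Agents who stay in the zone accept no house of $H^+$.

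Given a plan $P$ for the old zone, with forest $F$, delete $N^-$ and $H^-$ as in Lemma 3.2. For a set $S$ of staying agents, the inclusion $F(N^-)\subseteq H^-$ gives
$$|F(S)\setminus H^-|\ge|F(S\cup N^-)|-|H^-|\ge(1+r)|S|-\mathrm{def}_r(P)-\big(|H^-|-|N^-|\big).$$

Next, among the maximum-cardinality matchings of acceptable pairs between $N^+$ and $H^+$, take one of maximum perturbed utility. Let $\mu_t$ be the number of agents of $N^+$ that it leaves unmatched. Add its edges to the forest, with the agents as parents, and add the unmatched vertices as isolated roots.

These edges can be made tight. Proposition 2.1 uses only sums and comparisons, so it gives subsidies for this matching under the perturbed utilities. Price each matched house at minus its occupant's subsidy, minus a large common constant. Give the unmatched houses of $H^+$ high prices. The old edges remain tight, because staying agents accept no house of $H^+$.

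The resulting plan is at distance at most $m_t=|N^-|+|H^-|+|N^+|$ from $P$. For every $r\le\varepsilon$, its deficit exceeds that of $P$ by at most
$$d_t=\big(|H^-|-|N^-|\big)+\varepsilon|N^+|+\mu_t\ge0 .$$

**Step 3: The total deficit.** Each agent enters and leaves the zone at most once. The sets $H^-$ of different rounds are disjoint subsets of $\Gamma(S_j^n)$, which has size at most $2n$ by (10). Hence $\sum_tm_t\le4n$. We claim that
$$\sum_td_t\le7\varepsilon n.\tag{11}$$
For $j=0$, this follows from $\varepsilon=1$ and $d_t\le|H^-|+2|N^+|$.

For $j\ge1$, write $f=f_{j-1}$ and $\gamma_t=f(U')-f(U)$. By (10), the sum of the $\gamma_t$ telescopes to at most $2\varepsilon n$. By (9), we have $f(U\cup V')\ge f(U)$ and $f(V')\ge f(V)$. Since $U'$ maximizes $f$ in round $t$, inclusion–exclusion gives
$$|H^-|-(1+2\varepsilon)|N^-|=f(U\cup V')-f(U)-f(V')+f(V)\le\gamma_t .$$
Similarly, every $S\subseteq N^+$ satisfies
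$$|S|-|\Gamma(S)\cap H^+|\le f(U\cup V'\cup S)-f(U\cup V')\le\gamma_t .$$
By the deficiency form of Hall's theorem, $\mu_t\le\gamma_t$. Thus $d_t\le2\gamma_t+2\varepsilon|N^-|+\varepsilon|N^+|$, and summing over $t$ proves (11).

**Step 4: Scheduling the repairs.** Define a clock by $\tau_0=0$ and $\tau_t=\tau_{t-1}+1+\lfloor d_t/\varepsilon\rfloor$. Then $d_t\le\varepsilon(\tau_t-\tau_{t-1})$, and $\tau_n\le8n$ by (11). In this step, let $L=\lceil\log_2(8n)\rceil+1$ and $r_\ell=(\ell+1)\varepsilon/(L+1)$.

We keep plans $P_0,\dots,P_L$ for the zone, all initially empty. In round $t$, first carry all of them forward as in Step 2. Let $\ell$ be the largest integer such that $(\tau_{t-1},\tau_t]$ contains a multiple of $2^\ell$; note that $0\le\ell<L$. Replace each of $P_0,\dots,P_\ell$ by $Q=\mathrm{Repair}_{r_\ell}(P_{\ell+1})$. The zone uses the allocation of $P_0$, which is complete and envy-freeable.

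Let $s$ be the last round in which $P_{\ell+1}$ was replaced, or $s=0$ if there is none. Its deficit at rate $r_{\ell+1}$ was then zero. The interval $(\tau_s,\tau_t]$ contains no multiple of $2^{\ell+1}$, so this deficit is now at most $\varepsilon2^{\ell+1}$. By Lemma 3.3,
$$\mathrm{dist}(P_{\ell+1},Q)\le6(L+1)2^\ell .$$

Consider the potential $\Phi=\sum_{k<L}\mathrm{dist}(P_k,P_{k+1})$, which starts at zero and is never negative. We bound the distance moved by $P_0$ plus the change in $\Phi$.

- Carrying the plans forward contributes at most $(2L+1)m_t$.
- The replacement moves $P_0$ by at most $\sum_{k\le\ell}\mathrm{dist}(P_k,P_{k+1})+\mathrm{dist}(P_{\ell+1},Q)$. In $\Phi$, the first sum is replaced by $\mathrm{dist}(P_{\ell+1},Q)$. The contribution is therefore at most $12(L+1)2^\ell$.

Each value of $\ell$ is chosen in at most $8n/2^\ell$ rounds. The total distance moved by $P_0$ is thus at most
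$$4n(2L+1)+96\,nL(L+1)=O(n\log^2n).$$
Summing over the $J+1=O(\log n)$ zones, and adding the $n$ moves for the blocks, gives total recourse $O(n\log^3n)$. ∎
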